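\documentclass{scrartcl}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{shuffle}
\usepackage[colorlinks]{hyperref}
\usepackage[top=3cm, bottom=3cm, left=2.5cm, right=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Phase retrieval for two dimensional curves from the magnitudes of iterated integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  In the coordinates $z,\bar z$, rotating a plane curve changes each of its iterated
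  integrals by a phase. The magnitudes of these integrals are therefore rotation invariants,
  and we ask whether they determine the curve.
  We prove that two piecewise $C^1$ curves without cusps that have the same magnitudes
  are congruent.
  We also prove that, for a generic signature, the magnitudes up to order $N$ determine
  the signature up to the same order, modulo rotation and reflection.
  This applies to almost every Brownian path.
  An explicit family of rough paths shows that some hypothesis is needed.
\end{abstract}

\section{Introduction}

A standard way to obtain rotation invariant features of a shape is to compute
complex coefficients on which rotations act by phases, and to discard the phases.
This is done with Fourier descriptors of contours \cite{ZR}
and with Zernike moments of images \cite{KH}.
Much is lost, since the phases of such coefficients can be changed one at a time.
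The magnitudes of the Fourier coefficients of a continuous map from the circle to itself
do not even determine its degree \cite{BK}.
Complete systems, such as Flusser's system of moment invariants \cite{Flusser},
use products of different coefficients in order to retain the relative phases.

Diehl \cite{Diehl} carried the method of complex moments over to the \emph{signature}
of a curve, that is, to its collection of iterated integrals.
He observed that rotations act by phases on the iterated integrals of $dz$ and $d\bar z$,
and deduced a description of all linear rotation invariants.
Diehl and Reizenstein \cite{DR} treated other groups and dimensions.
Diehl, Prei\ss, Ruddy and Tapia \cite{DPRT} used a moving frame to construct invariants
that separate generic orbits of truncated signatures under the orthogonal group.
All of these systems retain relative phases.

Here we ask what happens if the phases are discarded.
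\emph{Do the absolute values of the complex iterated integrals determine a curve up to congruence?}
We have not found this question in the literature.
We show that the answer is yes for piecewise $C^1$ curves without cusps,
a class that contains the usual models of pen strokes and silhouettes,
and also for generic curves of low regularity.

The uniqueness theorems for the signature \cite{Chen,HL,BGLY} assume that the integrals themselves are known.
So do the inversion procedures of Lyons and Xu for $C^1$ curves \cite{LX} and for polygons \cite{LXhyp}.
The first of these reads unsigned directions from absolute values of sums of real coefficients,
but it needs the signs both to form the sums and to finish the reconstruction.
For recent work on recovering the length and the turning number from the signature, see \cite{Medwed,Dou}.

Closest to our question are results on the Hilbert--Schmidt norm of the $n$-th level,
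whose square is the average of the squared magnitudes of order $n$.
Hambly and Lyons \cite{HL} showed that, for sufficiently smooth curves, its asymptotics give the length
and one further number that depends on the absolute curvature.
Cass, Messadene and Turner \cite{CMT} related this limit to empirical processes and extended it.
From these two papers we take the representation of the signature by order statistics.
In linear phase retrieval, uniqueness comes from a redundant system of measurements \cite{BCE}.
Our measurements form an orthogonal basis on each level,
so uniqueness has to come from the special form of signatures.

Section \ref{sec:signature} fixes notation and Section \ref{sec:main} states the results.
In Section \ref{sec:explicit} we construct the combinations of magnitudes that reveal the shape of a curve,
as well as a counterexample among rough paths.
Section \ref{sec:application} treats Brownian motion and typical curves of bounded variation.
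The two theorems are proved in the appendix.

The results have three limitations.
Magnitudes cannot tell a curve from its mirror image, so recognition up to rotation needs one more bit,
for instance the sign of the area when this is nonzero.
We prove uniqueness, and make no claim about numerical stability.
Finally, we do not know whether the magnitudes determine the signature, up to rotation and reflection,
for \emph{every} curve of bounded variation.

\section{The signature and its magnitudes}
\label{sec:signature}

A curve is a continuous map $X:[0,T]\to\R^2$ of bounded variation.
As in \cite{Diehl}, we write $T(\R^2)$ and $T((\R^2))$ for the polynomials and the formal series
in two non-commuting variables $x_1,x_2$.
They are paired bilinearly, with the monomials orthonormal.
The signature of $X$ is
\begin{align*}
  S(X):=\sum_{n\ge0}\ \sum_{i_1,\dots,i_n\in\{1,2\}}x_{i_1}\cdots x_{i_n}
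  \int_{0<r_1<\dots<r_n<T}dX^{i_1}_{r_1}\cdots dX^{i_n}_{r_n}.
\end{align*}
A series $S$ with constant term $1$ is \emph{group-like} if it satisfies the shuffle identity
\begin{align*}
  \langle S,\phi\rangle\langle S,\phi'\rangle=\langle S,\phi\shuffle\phi'\rangle,
\end{align*}
or equivalently if $\log S$ is a Lie series \cite{Reutenauer}.
Signatures of curves, and more generally of weakly geometric rough paths, are group-like.
The group $O(2)$ acts on group-like series in such a way that $U\cdot S(X)=S(UX)$.

Let $G^N$ be the set of group-like series truncated at order $N$.
The logarithm identifies $G^N$ with a real vector space, so a product of nonzero polynomials on $G^N$ is nonzero.
By Chow's theorem \cite[Theorem 7.28]{FV}, every element of $G^N$ is the truncated signature
of a piecewise linear curve.

Put $z_{\pm1}:=x_1\pm ix_2$.
For a word $w=w_1\dots w_n\in\{+1,-1\}^n$ and a group-like $S$, let
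\begin{align*}
  c_w(S):=\langle S,z_{w_1}\cdots z_{w_n}\rangle,\qquad c_w(X):=c_w(S(X)).
\end{align*}
Thus $c_w(X)$ is an iterated integral of $Z:=X^1+iX^2$ and $\bar Z$.
Replacing $Z$ by $e^{i\alpha}Z$ multiplies $c_w$ by $e^{i\alpha\sum_kw_k}$,
and replacing $Z$ by $\bar Z$ conjugates it.
We call the numbers $|c_w|$, for $w$ of length $n$, the \textbf{magnitudes} of order $n$.
They are invariant under $O(2)$.

For example, let $A:=\frac12\langle S,x_1x_2-x_2x_1\rangle$ be the signed area.
Then $c_+$ is the increment of the curve, and
\begin{align}
  \label{eq:order2}
  c_{+-}=\tfrac12|c_+|^2-2iA.
\end{align}
So the magnitudes of orders one and two give the distance between the endpoints and $|A|$.

\section{Main results}
\label{sec:main}

\begin{definition}
  A curve is a \emph{stroke} if it can be parametrized on $[0,1]$ so that
  \begin{align}
    \label{eq:stroke}
    dZ_u=Le^{i\theta(u)}\,du,\qquad \theta=\psi+\sum_{j=1}^mJ_j\one_{(u_j,1]},
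  \end{align}
  where $L>0$, $\psi$ is continuous, $0<u_1<\dots<u_m<1$ and $|J_j|<\pi$.
\end{definition}

Strokes are the curves that are piecewise $C^1$ in arc length and have no cusps.
They may be closed and may intersect themselves.
Regular $C^1$ curves and polygons without backtracking are strokes.

\begin{theorem}
  \label{thm:strokes}
  Let $X$ and $Y$ be strokes, parametrized on $[0,1]$ at constant speed.
  Then $|c_w(X)|=|c_w(Y)|$ for all words $w$ if and only if
  $Y=UX+b$ for some $U\in O(2)$ and $b\in\R^2$.
\end{theorem}

The proof uses magnitudes of arbitrarily high order.
Outside a hypersurface, the phases can instead be recovered one order at a time,
and no regularity is needed.

\begin{theorem}
  \label{thm:generic}
  For every $N\ge2$ there is a nonzero $\phi_N\in T(\R^2)$ with the following property.
  Let $S,S'$ be group-like, with $\langle S,\phi_N\rangle\neq0$ and
  \begin{align*}
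    |c_w(S)|=|c_w(S')|\qquad\text{for all words $w$ of length at most $N$.}
  \end{align*}
  Then $S'$ agrees with $U\cdot S$ up to order $N$, for some $U\in O(2)$
  that depends only on the terms of $S$ and $S'$ of order at most two.
\end{theorem}

Note that only $S$ is assumed to be generic.
The next statement shows that this assumption cannot be dropped,
even if the magnitudes of all orders are known.
In particular, Theorem \ref{thm:strokes} is not a consequence of the shuffle identity.

\begin{proposition}
  \label{prop:counter}
  There are signatures $S_\alpha$, $\alpha\in[0,\pi]$, of weakly geometric $5$-rough paths
  that all have the same magnitudes, and whose terms of order five lie in pairwise different $O(2)$-orbits.
  Moreover, for every $N$ there are non-congruent strokes with the same magnitudes up to order $N$.
\end{proposition}

\section{Explicit constructions}
\label{sec:explicit}

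\subsection{Combinations of magnitudes that detect turning}
\label{sec:tests}

Let $X$ be a stroke as in \eqref{eq:stroke}.
Let $s_1<\dots<s_n$ and $t_1<\dots<t_n$ be the order statistics of two independent samples
from the uniform distribution on $[0,1]$, and put
\begin{align*}
  \Delta_k:=\theta(s_k)-\theta(t_k).
\end{align*}
Since $(s_k)$ has density $n!$ on the simplex, we have $n!\,c_w(X)=L^n\,\E\exp(i\sum_kw_k\theta(s_k))$.

Call $F:\R^n\to\C$ a \emph{test function} if it is linear in $(\cos\alpha_k,\sin\alpha_k)$ for each $k$.
Equivalently, $F(\alpha)=\sum_wf_w\exp(i\sum_kw_k\alpha_k)$ for some $f_w\in\C$. Then
\begin{align}
  \label{eq:test}
  L^{2n}\,\E F(\Delta)=(n!)^2\sum_{w\in\{\pm1\}^n}f_w\,|c_w(X)|^2,
\end{align}
so the left hand side is determined by the magnitudes.
The choice $F=\prod_k\cos\alpha_k$ gives the Hilbert--Schmidt norm studied in \cite{HL,CMT}.

We would like to take for $F$ a \emph{real} exponential $\exp(\kappa\sum_k\mu(k/n)\alpha_k)$,
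which is positive and separates the two samples.
This is not a test function, but it can be imitated by one when the $\alpha_k$ are small and vary slowly.
For $\zeta\in\C$ let
\begin{align*}
  B_\zeta(\alpha,\beta):=\Re\big[(\cos\alpha-\zeta\sin\alpha)(\cos\beta-\bar\zeta\sin\beta)\big].
\end{align*}
Then $B_i(\alpha,\beta)=\cos(\alpha-\beta)$.
For $|\zeta|=3$ we have $|B_\zeta|\le10$ everywhere, and $B_\zeta\ge1/4$ if $|\alpha|,|\beta|\le1/10$.

Put $a^\pm_k:=\Re[(1\pm i)i^k]\in\{1,-1\}$.
On the circle $\zeta=3e^{i\tau}$ consider the measures
\begin{align*}
  d\lambda_\pm:=\Big(1+2\sum_{k\ge1}3^{-k}a_k^\pm\cos k\tau\Big)\frac{d\tau}{2\pi}.
\end{align*}
They are probability measures, since $2\sum_{k\ge1}3^{-k}=1$, and $\int\zeta^kd\lambda_\pm=a_k^\pm$ for all $k\ge0$.
For $|\alpha|\le1/10$, the function $h(\zeta)=\log(\cos\alpha-\zeta\sin\alpha)$
has real Taylor coefficients and radius of convergence greater than $3$.
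Hence $\int h\,d\lambda_\pm=\Re[(1\pm i)h(i)]$. As $h(i)=-i\alpha$, this gives
\begin{align}
  \label{eq:linear}
  \int\log B_\zeta(\alpha,\alpha)\,d\lambda_\pm(\zeta)=\pm2\alpha\qquad(|\alpha|\le1/10).
\end{align}
Because \eqref{eq:linear} is exact, we will need no assumption on the modulus of continuity of $\psi$.

Our test functions depend on the following data:
\begin{itemize}
  \item a smooth real function $\mu$ with $|\mu|\le1$ and compact support in $(0,1)\setminus\{u_1,\dots,u_m\}$;
  \item a number $\kappa\in[0,1]$;
  \item a set $I\subset\{1,\dots,m\}$ of at most two corners,
  and for each $j\in I$ a function $v_j\in\{\cos,\ \sin,\ e^{i\,\cdot}\}$.
\end{itemize}
For large $n\equiv|I|\pmod 2$, choose indices $k_j=nu_j+O(1)$, $j\in I$,
such that the remaining indices in $\{1,\dots,n\}$ split into consecutive pairs $\{k,k+1\}$, $k\in K$.
This is only a condition on the parities of the $k_j$.
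For $k\in K$ choose $\zeta_k\in\{i\}\cup\{|\zeta|=3\}$, depending on $n$,
such that $\zeta_k=i$ whenever $\mu(k/n)=0$ and
\begin{align}
  \label{eq:equi}
  \frac2n\sum_{k\in K}\delta_{(k/n,\zeta_k)}\longrightarrow du\,\lambda^u(d\zeta)\quad\text{weakly},
  \qquad
  \lambda^u:=(1-\kappa|\mu(u)|)\,\delta_i+\kappa|\mu(u)|\,\lambda_{\operatorname{sign}\mu(u)}.
\end{align}
Such a choice exists: for independent $\zeta_k$ with laws $\lambda^{k/n}$,
the convergence holds in probability by the law of large numbers.
Finally, define the test function
\begin{align}
  \label{eq:Fn}
  F_n(\alpha):=V(\alpha)\prod_{k\in K}B_{\zeta_k}(\alpha_k,\alpha_{k+1}),
  \qquad V(\alpha):=\prod_{j\in I}v_j(\alpha_{k_j}).
\end{align}

Let $g_\mu$ be the continuous function on $[0,1]$ with mean zero and distributional derivative $\mu\psi'$, that is,
\begin{align*}
  g_\mu(u)=\mu(u)\psi(u)+\int_u^1\mu'\psi+\text{const}.
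\end{align*}
We will show that, for $I=\emptyset$ and small $\kappa$,
\begin{align}
  \label{eq:growth}
  \lim_{n\to\infty}\frac1n\log\big(L^{2n}\,\E F_n(\Delta)\big)
  =2\log L+\kappa^2\int_0^1g_\mu^2+O(\kappa^3).
\end{align}
For smooth $\psi$, the integral equals $\iint(\min(u,v)-uv)\mu(u)\mu(v)\psi'(u)\psi'(v)\,du\,dv$.
So the magnitudes reveal the product of the curvatures at any two points.
The factor $V$ will be used to measure the corners.

\subsection{Signatures with equal magnitudes}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
  Write $a,b$ for the letters $+1,-1$.
  The map $S\mapsto\sum_wc_w(S)\,w$ is the substitution $x_1\mapsto a+b$, $x_2\mapsto i(a-b)$.
  It identifies real Lie series in $x_1,x_2$ with the complex Lie series in $a,b$
  that are unchanged when we exchange the letters and conjugate the coefficients. Let
  \begin{align*}
    P:=[a,[a,[a,[a,b]]]],\qquad Q:=[a,[a,[[a,b],b]]],
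  \end{align*}
  and obtain $P',Q'$ by exchanging $a$ and $b$. Let $S_\alpha$ correspond to $\exp\xi_\alpha$, where
  \begin{align*}
    \xi_\alpha:=e^{i\alpha}P+e^{-i\alpha}P'+Q+Q'.
  \end{align*}
  It is the signature of the pure $5$-rough path $t\mapsto\exp(t\xi_\alpha)$, $t\in[0,1]$; see \cite{BGS}.

  The words in $P,P',Q,Q'$ contain $4,1,3,2$ letters $a$, respectively.
  So the absolute values of the coefficients of $\xi_\alpha$ do not depend on $\alpha$.
  If $w$ has length $5k$, then $c_w(S_\alpha)$ is $1/k!$ times the product
  of the coefficients in $\xi_\alpha$ of the $k$ consecutive blocks of $w$.
  For other lengths it is zero.
  Hence the magnitudes do not depend on $\alpha$.
  On the other hand, the $O(2)$-invariant
  $\Re\big(c_{aaaab}\,(\overline{c_{aaabb}})^{3}\big)$ takes the value $\cos\alpha$ at $S_\alpha$.

  For $N\ge5$, Chow's theorem gives polygons whose signatures agree with $S_0$ and $S_\pi$ up to order $N$.
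  Cancelling backtracking does not change their signatures and turns them into strokes.
\end{proof}

\section{Application to irregular curves}
\label{sec:application}

Say that a curve or rough path $X$ is \emph{determined by its magnitudes} if every weakly geometric rough path $Y$
with the same magnitudes is tree-like equivalent to a translate of $UX$ for some $U\in O(2)$.

\begin{corollary}
  Planar Brownian motion on $[0,1]$, with Stratonovich integrals, is almost surely determined by its magnitudes.
  So is every curve in a dense $G_\delta$ subset of the Banach space
  of continuous curves of bounded variation on $[0,1]$.
\end{corollary}

\begin{proof}
  Suppose that $\langle S(X),\phi_N\rangle\ne0$ for all $N$.
  The matrix $U$ in Theorem \ref{thm:generic} does not depend on $N$, so equal magnitudes imply $S(Y)=S(UX)$.
  Weakly geometric rough paths with the same starting point and signature are tree-like equivalent \cite{BGLY}.

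  The truncated signature of Brownian motion has a density on $G^N$, by H\"ormander's theorem \cite{Baudoin}.
  It therefore almost surely avoids the zero set of a given nonzero polynomial.
  This proves the first claim.
  For the second, $X\mapsto\langle S(X),\phi_N\rangle$ is a continuous polynomial on the Banach space,
  and it is nonzero by Chow's theorem.
  Its zero set is closed and nowhere dense, so Baire's theorem applies.
\end{proof}

\section{Appendix}
\label{sec:appendix}

We first deduce the theorems from three lemmas, and then prove the lemmas.
We keep the notation of Section \ref{sec:tests}. Let
\begin{align*}
  N_j:=\#\{k:s_k\le u_j\},\qquad N_j':=\#\{k:t_k\le u_j\}.
\end{align*}
Then $\Delta_k=d_k+\gamma_k$, where
\begin{align*}
  d_k:=\psi(s_k)-\psi(t_k),\qquad
  \gamma_k:=\sum_{j=1}^mJ_j\big(\one[k>N_j]-\one[k>N'_j]\big).
\end{align*}

Parameters are chosen in the following order.
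After $\mu$, we fix $\omega\in(0,1/10]$.
Next we take $\rho>0$ so small that $\psi$ oscillates by at most $\omega$ on intervals of length $2\rho$,
and that the intervals $[u_j-2\rho,u_j+2\rho]$ are disjoint, lie in $(0,1)$ and do not meet the support of $\mu$.
Then $\kappa\ge0$ is taken sufficiently small, depending on all previous choices.
Finally $n\to\infty$.

Let $\Omega_\rho$ be the event that $|s_k-k/n|\le\rho$ and $|t_k-k/n|\le\rho$ for all $k$.
By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart},
\begin{align}
  \label{eq:dkw}
  \Prob(\Omega_\rho^c)\le4e^{-2n\rho^2}.
\end{align}
On $\Omega_\rho$ we have $|d_k|\le\omega$. We can therefore define a weight $W\ge0$ and a probability measure $\Prob^*$ by
\begin{align*}
  W:=\one_{\Omega_\rho}\prod_{k\in K}B_{\zeta_k}(d_k,d_{k+1}),\qquad d\Prob^*:=\frac{W}{\E W}\,d\Prob.
\end{align*}
They do not depend on the angles $J_j$. Since there are no cusps,
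\begin{align*}
  \chi:=\prod_{j=1}^m\cos^4(J_j/2)>0.
\end{align*}

\begin{proof}[Proof of Theorem \ref{thm:strokes}]
  Congruent curves have the same magnitudes.
  Conversely, suppose that $X$ and $Y$ have the same magnitudes, and mark the quantities belonging to $Y$ with a hat.
  Allowing angles equal to zero, we can assume that the points $u_j$ are the same for both curves.
  We use the same parameters and the same $F_n$ for both. By \eqref{eq:test},
  \begin{align}
    \label{eq:same}
    L^{2n}\,\E F_n(\Delta)=\hat L^{2n}\,\E F_n(\hat\Delta).
  \end{align}

  \emph{Step 1: the length and the continuous part.}
  Take $I=\emptyset$ and $\omega$ small.
  By Lemma \ref{lem:corners}, the real number $\E F_n(\Delta)/\E W$ eventually lies in $[\chi/2,2]$.
  Lemma \ref{lem:tilt}(a) then gives \eqref{eq:growth}, and the same holds for $Y$.
  Letting $\kappa\to0$, we obtain from \eqref{eq:same} that $L=\hat L$ and $\int g_\mu^2=\int\hat g_\mu^2$.
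  By homogeneity and polarization,
  \begin{align*}
    \int g_{\mu_1}g_{\mu_2}=\int\hat g_{\mu_1}\hat g_{\mu_2}
    \qquad\text{for all }\mu_1,\mu_2\in C_c^\infty\big((0,1)\setminus\{u_1,\dots,u_m\}\big).
  \end{align*}

  Write $\int f\,d\psi:=-\int f'\psi$ for smooth $f$ with compact support in $(0,1)$.
  Let the support of $\mu_1$ lie to the left of that of $\mu_2$.
  Then $g_{\mu_1}-g_{\mu_1}(1)$ and $g_{\mu_2}-g_{\mu_2}(0)$ have disjoint supports, so
  \begin{align*}
    \int g_{\mu_1}g_{\mu_2}=-g_{\mu_1}(1)\,g_{\mu_2}(0)
    =\int u\,\mu_1(u)\,d\psi(u)\cdot\int(1-u)\,\mu_2(u)\,d\psi(u).
  \end{align*}
  Take two non-overlapping intervals.
  Let $u\mu_1(u)$ and $(1-u)\mu_2(u)$ be smoothed indicator functions of them,
  cut off near their endpoints and near the $u_j$.
  As the cutoffs become sharp, the two integrals converge to the increments of $\psi$ over the intervals,
  because $\psi$ is continuous.
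  Hence the product of the increments over any two non-overlapping intervals is the same for $\psi$ and $\hat\psi$.

  Suppose that $u<v$ and $\psi(v)-\psi(u)=3h\neq0$.
  Split $[u,v]$ into three intervals on each of which $\psi$ has increment $h$.
  The corresponding increments of $\hat\psi$ satisfy $h_1h_2=h_1h_3=h_2h_3=h^2$.
  So they are all equal to $h$ or all equal to $-h$.
  Using also the same argument with $X$ and $Y$ exchanged, we get
  \begin{align*}
    |\psi(v)-\psi(u)|=|\hat\psi(v)-\hat\psi(u)|\qquad\text{for all }u,v.
  \end{align*}
  Thus $\hat\psi=\pm\psi+\text{const}$.
  After applying an element of $O(2)$ to $Y$, we can assume that $\hat\psi=\psi$.

  Now $W$ and $\Prob^*$ are the same for both curves.
  By \eqref{eq:same} and Lemma \ref{lem:corners}, for every choice of $I$ and $V$,
  \begin{align}
    \label{eq:compare}
    \limsup_{n\to\infty}\big|\chi\,\E^*V(\gamma)-\hat\chi\,\E^*V(\hat\gamma)\big|\le2C\omega^{1/4}.
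  \end{align}
  Taking $I=\emptyset$ and $\omega\to0$ shows that $\chi=\hat\chi$.

  \emph{Step 2: the corners, if $\psi$ is not constant.}
  Fix $j$. We have
  \begin{align*}
    \int_0^{u_j}g_\mu=-\int\big(\min(u,u_j)-uu_j\big)\mu(u)\,d\psi(u).
  \end{align*}
  On $(0,1)\setminus\{u_1,\dots,u_m\}$ the first factor is smooth and positive.
  The distribution $\psi'$ does not vanish on this set, since $\psi$ is continuous and not constant.
  So we can choose $\mu$ with $\int_0^{u_j}g_\mu>0$.

  Take $\kappa>0$, $I=\{j\}$ and $v_j(\alpha)=e^{i\alpha}$.
  By Lemma \ref{lem:tilt}(c), we have $N'_j<k_j<N_j$ with $\Prob^*$-probability tending to one.
  On $\Omega_\rho$ the other corners do not contribute to $\gamma_{k_j}$.
  Hence $\E^*V(\gamma)\to e^{-iJ_j}$ and $\E^*V(\hat\gamma)\to e^{-i\hat J_j}$.
  Letting $\omega\to0$ in \eqref{eq:compare} gives $J_j=\hat J_j$. Therefore $\hat\theta=\theta$.

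  \emph{Step 3: the corners, if $\psi$ is constant.}
  Take $\kappa=0$. Then $W=\one_{\Omega_\rho}$, so $\Prob^*-\Prob$ tends to zero in total variation.
  On $\Omega_\rho$ we have, for $j\in I$,
  \begin{align*}
    \gamma_{k_j}=J_j\,y_j,\qquad y_j:=\one[k_j>N_j]-\one[k_j>N_j']\in\{0,1,-1\}.
  \end{align*}
  By the central limit theorem, $\big((N_j-nu_j)/\sqrt n\big)_j$ converges to a centered Gaussian vector
  with covariances $\min(u_j,u_l)-u_ju_l>0$. The $N_j'$ are an independent copy of the $N_j$.
  Writing $\varrho_{jl}>0$ for the limiting correlations, we get
  \begin{align*}
    \Prob(y_j\neq0)\to\frac12,\qquad \E\,y_jy_l\to\frac1\pi\arcsin\varrho_{jl}>0\quad(j\ne l).
  \end{align*}
  Apply \eqref{eq:compare} first with $I=\{j\}$, $v_j=\cos$, and then with $I=\{j,l\}$, $v_j=v_l=\sin$.
  Letting $\omega\to0$ gives
  \begin{align*}
    \cos J_j=\cos\hat J_j,\qquad \sin J_j\sin J_l=\sin\hat J_j\sin\hat J_l.
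  \end{align*}
  All angles lie in $(-\pi,\pi)$, so $\hat J_j=\pm J_j$ with one sign for all $j$.

  In both cases $\hat L=L$ and $\hat\theta=\pm\theta+\text{const}$, so the curves are congruent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
  Let $q_n$ be the polynomials of Lemma \ref{lem:step}.
  The product $q_3\cdots q_N$, which is $1$ if $N=2$, is a nonzero polynomial on $G^N$.
  By the shuffle identity it has the form $\langle S,\phi_N\rangle$ with $\phi_N\ne0$.

  We first align increment and area, as in the moving frame of \cite{DPRT}.
  By \eqref{eq:order2}, $S$ and $S'$ have the same $|c_+|$ and the same $|A|$.
  Rotate $S'$ so that the increments agree.
  If the areas then differ, reflect $S'$ in a line that contains the increment.
  Now $S$ and $S'$ agree up to order two.

  Suppose that they agree below order $n$, where $3\le n\le N$.
  The term of order $n$ in $S'-S$ equals that in $\log S'-\log S$, so it is a Lie polynomial.
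  Hence the numbers $p_w:=c_w(S')-c_w(S)$, $w\in\{\pm1\}^n$,
  are the coefficients of a complex Lie polynomial in the letters $\pm1$.
  They satisfy \eqref{eq:moduli}, and $q_n(S)\neq0$.
  By Lemma \ref{lem:step} they all vanish, so $S$ and $S'$ agree at order $n$.
\end{proof}

\begin{lemma}
  \label{lem:tilt}
  For sufficiently small $\kappa\ge0$ the following hold as $n\to\infty$.
  \begin{enumerate}
    \item[(a)] $\frac1n\log\E W$ converges to a nonnegative limit, which equals $\kappa^2\int g_\mu^2+O(\kappa^3)$.
    \item[(b)] $\Prob^*(\Omega_{\rho/2})\to1$.
    \item[(c)] If $\kappa>0$ and $\int_0^{u_j}g_\mu>0$, then there is $c>0$ such that
    \begin{align*}
      \Prob^*\big(N_j>(u_j+c)n,\ N_j'<(u_j-c)n\big)\to1.
    \end{align*}
  \end{enumerate}
\end{lemma}

\begin{proof}
  We first show that, uniformly on $\Omega_\rho$,
  \begin{align}
    \label{eq:logW}
    \log W=\kappa\sum_{k=1}^n\mu(k/n)\,d_k+o(n).
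  \end{align}
  Take any sequence of configurations in $\Omega_\rho$ with $n\to\infty$.
  By Helly's theorem, the functions $u\mapsto s_{\lceil un\rceil}$ and $u\mapsto t_{\lceil un\rceil}$
  converge along a subsequence to nondecreasing functions $\sigma$ and $\tau$.
  Put $d:=\psi\circ\sigma-\psi\circ\tau$.
  For all but countably many $u$, we have $d_k\to d(u)$ whenever $k/n\to u$.
  The terms $\log B_{\zeta_k}(d_k,d_{k+1})$ are uniformly bounded.
  So \eqref{eq:equi} and the extended continuous mapping theorem give
  \begin{align*}
    \frac1n\log W\to\frac12\int_0^1\!\!\int\log B_\zeta(d(u),d(u))\,\lambda^u(d\zeta)\,du
    =\kappa\int_0^1\mu(u)\,d(u)\,du,
  \end{align*}
  where we used \eqref{eq:linear} and $B_i(\alpha,\alpha)=1$.
  The quantity $\frac\kappa n\sum_k\mu(k/n)d_k$ has the same limit.
  Since the sequence was arbitrary, \eqref{eq:logW} follows.

  For a probability measure $\nu$ on $[0,1]$ with quantile function $q_\nu$, let
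  \begin{align*}
    \Psi(\nu):=\int_0^1\mu(u)\big(\psi(q_\nu(u))-\psi(u)\big)\,du.
  \end{align*}
  This functional is bounded and weakly continuous.
  If $\nu_s,\nu_t$ are the empirical measures of the two samples, then \eqref{eq:logW} reads
  \begin{align}
    \label{eq:W}
    W=\one_{\Omega_\rho}\exp\big(n\kappa\Psi(\nu_s)-n\kappa\Psi(\nu_t)+o(n)\big).
  \end{align}
  Let $H(\nu)$ be the relative entropy of $\nu$ with respect to Lebesgue measure.
  By the theorems of Sanov and Varadhan \cite[Theorems 6.2.10 and 4.3.1]{DZ}, for every real $\kappa$,
  \begin{align*}
    \frac1n\log\E e^{n\kappa\Psi(\nu_s)}\to\Phi(\kappa):=\max_\nu\big(\kappa\Psi(\nu)-H(\nu)\big)\ge0.
  \end{align*}
  If the expectation is restricted to $\nu_s$ in a closed set, the upper limit is at most the maximum over that set.

  We expand $\Phi$ at zero. Write $g=g_\mu$.
  Let $\nu$ have density $1+f$, and put $D(u):=\int_0^uf$, so that $|D|\le\|f\|_1$. Then
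  \begin{align*}
    \Psi(\nu)
    &=\int_0^1\psi(u)\big(\mu(u+D(u))(1+f(u))-\mu(u)\big)\,du\\
    &=\int_0^1\psi\,(\mu f+\mu'D)+O(\|f\|_1^2)
    =\int g\,d\nu+O(H(\nu)).
  \end{align*}
  The last step uses Fubini's theorem and Pinsker's inequality $\|f\|_1^2\le2H(\nu)$.
  Let $\nu_\kappa$ be the probability measure with density proportional to $e^{\kappa g}$. Then
  \begin{align*}
    \kappa\Psi(\nu)-H(\nu)=\log\int_0^1e^{\kappa g}-H(\nu\,|\,\nu_\kappa)+O(|\kappa|H(\nu)).
  \end{align*}
  We have $H(\nu_\kappa)=O(\kappa^2)$.
  A maximizer $\nu$ satisfies $H(\nu)\le\kappa\Psi(\nu)=O\big(|\kappa|(H(\nu)^{1/2}+H(\nu))\big)$,
  so it also has $H(\nu)=O(\kappa^2)$.
  Comparing it with $\nu_\kappa$, we find
  \begin{align*}
    \Phi(\kappa)=\frac{\kappa^2}2\int g^2+O(|\kappa|^3),\qquad H(\nu\,|\,\nu_\kappa)=O(|\kappa|^3).
  \end{align*}
  By Pinsker's inequality, every maximizer therefore satisfies
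  \begin{align}
    \label{eq:maximizer}
    \nu([0,u_j])=u_j+\kappa\int_0^{u_j}g+O(|\kappa|^{3/2}).
  \end{align}

  By \eqref{eq:dkw}, the contribution of $\Omega_{\rho/2}^c$ to $\E\exp(n\kappa\Psi(\nu_s)-n\kappa\Psi(\nu_t))$
  is at most
  \begin{align*}
    4\exp\big(2n\kappa\|\Psi\|_\infty-n\rho^2/2\big),
  \end{align*}
  which decays exponentially for small $\kappa$.
  With \eqref{eq:W} and the independence of the samples, this gives
  $\frac1n\log\E W\to\Phi(\kappa)+\Phi(-\kappa)\ge0$, and hence (a) and (b).

  By the bound for closed sets, $\nu_s$ lies with $\Prob^*$-probability tending to one
  in any given neighbourhood of the set of maximizers for $\kappa$.
  The same holds for $\nu_t$ and $-\kappa$.
  Maximizers have no atoms, so $\nu\mapsto\nu([0,u_j])$ is continuous at each of them.
  Thus (c) follows from \eqref{eq:maximizer}, with $c=\frac\kappa2\int_0^{u_j}g$.
\end{proof}

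If a corner turns by more than a right angle, $F_n(\Delta)$ takes both signs on $\Omega_\rho$.
The next lemma shows that the resulting cancellation costs only a constant factor.

\begin{lemma}
  \label{lem:corners}
  There is a constant $C$, depending only on $m$, such that for sufficiently small $\kappa\ge0$
  \begin{align*}
    \limsup_{n\to\infty}\Big|\frac{\E F_n(\Delta)}{\E W}-\chi\,\E^*V(\gamma)\Big|\le C\omega^{1/4}.
  \end{align*}
\end{lemma}

\begin{proof}
  By \eqref{eq:equi}, $|F_n|\le10^{\kappa n/2+o(n)}$.
  By \eqref{eq:dkw} and Lemma \ref{lem:tilt}(a), the contribution of $\Omega_\rho^c$ to $\E F_n(\Delta)$
  is therefore $o(\E W)$ for small $\kappa$.

  On $\Omega_\rho$, both $N_j/n$ and $N_j'/n$ are within $\rho+1/n$ of $u_j$.
  So for large $n$, every pair $\{k,k+1\}$ on which $\gamma$ does not vanish has $\zeta_k=i$.
  Its factor in $F_n(\Delta)$ is $\cos(d_{k+1}-d_k+\gamma_{k+1}-\gamma_k)$, and
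  \begin{align*}
    \gamma_{k+1}-\gamma_k=\sum_jJ_j\big(\one[N_j=k]-\one[N_j'=k]\big).
  \end{align*}
  Hence at most $2m$ factors differ from those of $W$. As $|d_k|\le\omega$, we obtain on $\Omega_\rho$
  \begin{align}
    \label{eq:R}
    F_n(\Delta)=W\big(R\,V(\gamma)+O(\omega)\big),\qquad
    R:=\prod_{j:\,N_j\neq N_j'}(\cos J_j)^{\one[N_j\in K]+\one[N'_j\in K]},
  \end{align}
  with $0^0=1$.
  Both $R$ and $V(\gamma)$ are functions of $\mathbf N:=(N_1,\dots,N_m,N'_1,\dots,N'_m)$, bounded by one in absolute value.

  \emph{Claim.} Adding $1$ to one coordinate of $\mathbf N$ changes its law under $\Prob^*$
  by at most $\eta:=O(\omega^{1/4})+o(1)$ in total variation.

  We first finish the proof assuming the claim.
  For an integer random variable $y$ we have $\Prob^*(y=r)=\Prob^*(y\le r)-\Prob^*(y+1\le r)$.
  So all atoms of $N_j$, $N_j'$ and $N_j-N_j'$ are at most $\eta$.
  Outside an event of probability $O(\eta)$, we therefore have $|N_j-N_j'|\ge2$ for all $j$,
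  and no coordinate of $\mathbf N$ is within distance $2$ of an index $k_l$, $l\in I$.

  Replace $\mathbf N$ by $\mathbf N+\mathbf b$, with $\mathbf b$ independent and uniform on $\{0,1\}^{2m}$.
  This changes $\E^*[R\,V(\gamma)]$ by $O(\eta)$.
  Outside the exceptional event, $V(\gamma)$ does not depend on $\mathbf b$,
  and exactly one of the two possible values of each coordinate lies in $K$.
  The average of $R$ over $\mathbf b$ is then
  \begin{align*}
    \prod_{j=1}^m\Big(\frac{1+\cos J_j}2\Big)^2=\chi.
  \end{align*}
  Hence $\E^*[R\,V(\gamma)]=\chi\,\E^*V(\gamma)+O(\eta)$, and the lemma follows from \eqref{eq:R}.

  \emph{Proof of the claim.}
  We treat $N_j$; the argument for $N'_j$ is the same.
  Let $M:=\lceil1/\omega\rceil$ and fix a residue $a$ modulo $M$.
  Let $l\equiv a$ be the integer with $l\le N_j<l+M$.
  Condition on $l$, on all $t_k$, and on all $s_k$ with $k\notin(l,l+M)$.
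  Call the conditioning \emph{good} if $1\le l\le n-M$
  and all conditioned points satisfy the inequalities defining $\Omega_{\rho/2}$.
  By Lemma \ref{lem:tilt}(b), this has $\Prob^*$-probability $1-o(1)$.

  Fix a good conditioning, with $n$ large.
  The definition of $l$ says that $s_l\le u_j<s_{l+M}$, which involves only conditioned points.
  So under $\Prob$ the remaining $M-1$ points are an ordered uniform sample from $(s_l,s_{l+M})$,
  and $N_j-l$ is binomial with parameters $M-1$ and
  \begin{align*}
    p:=\frac{u_j-s_l}{s_{l+M}-s_l}.
  \end{align*}
  Wherever these points lie, $\Omega_\rho$ holds and the other coordinates of $\mathbf N$ are the same.
  The points enter at most $M$ factors of $W$.
  Each of these factors has $\zeta_k=i$, so it lies in $[\cos2\omega,1]$, and $(\cos2\omega)^M\ge1-3\omega$.
  Thus the conditional law of $N_j-l$ under $\Prob^*$ has a density between $1-3\omega$ and $(1-3\omega)^{-1}$
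  with respect to the binomial law.

  A binomial law is unimodal, so its distance in total variation from its unit shift equals its largest atom.
  This atom is $O((Mp(1-p))^{-1/2})$, which is $O(M^{-1/4})$ if $\min(p,1-p)\ge M^{-1/2}$.

  If instead $\min(p,1-p)<M^{-1/2}$, then by Markov's inequality $N_j-l$ is within $2\sqrt M$ of $\{0,M-1\}$
  with conditional probability at least $1/2$ under $\Prob$, hence at least $1/4$ under $\Prob^*$.
  For a fixed configuration, $N_j-l$ takes each value in $\{0,\dots,M-1\}$ once as $a$ varies. Therefore
  \begin{align*}
    \sum_{a\bmod M}\Prob^*\big(\text{the conditioning is good and }\min(p,1-p)<M^{-1/2}\big)\le4(4\sqrt M+2).
  \end{align*}
  Choose $a$ for which this probability is $O(M^{-1/2})$.
  Averaging over the conditioning, we find that the shift changes the law of $\mathbf N$
  by at most $O(M^{-1/4}+\omega)+o(1)$.
\end{proof}

\begin{lemma}
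  \label{lem:step}
  For every $n\ge3$ there is a nonzero real polynomial $q_n$ on $G^n$ with the following property.
  If $q_n(S)\ne0$ and $p=\sum_wp_w\,w$ is a complex Lie polynomial, homogeneous of degree $n$, such that
  \begin{align}
    \label{eq:moduli}
    |c_w(S)+p_w|=|c_w(S)|\qquad\text{for all }w\in\{\pm1\}^n,
  \end{align}
  then $p=0$.
\end{lemma}

\begin{proof}
  Let $\tilde w$ be the reversal of $w$, and let $\mathcal U$ be the set of words with $w_1=+1$ and $w_n=-1$.
  We use three properties of a homogeneous Lie polynomial $p$ of degree $n$.
  \begin{enumerate}
    \item[(i)] $p_w+(-1)^np_{\tilde w}=0$ for all $w$.
    \item[(ii)] If $p_w=0$ for all $w\in\mathcal U$, then $p=0$.
    \item[(iii)] $\sum_wp_w=0$ and $\sum_ww_2\,p_w=-(n-1)\sum_ww_1\,p_w$.
  \end{enumerate}
  Property (i) holds because reversal changes the sign of each of the $n-1$ brackets in a Lie monomial.
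  For (ii), order the letters so that $+1$ comes first.
  The smallest word in a nonzero homogeneous Lie polynomial is a Lyndon word \cite[Theorem 5.1]{Reutenauer},
  and all Lyndon words of length $n$ lie in $\mathcal U$.
  For (iii), substitute $x\pm y$ for the letters $\pm1$.
  The resulting Lie polynomial has no term $x^n$, and its part linear in $y$ is a multiple of
  \begin{align*}
    [\cdots[[y,x],x]\cdots,x]=yx^{n-1}-(n-1)\,xyx^{n-2}+\cdots.
  \end{align*}

  \emph{Each coefficient has two possible values.}
  Write $c_w=c_w(S)$ and $k_w:=c_w+(-1)^nc_{\tilde w}$, and let $p$ satisfy \eqref{eq:moduli}.
  By (i), we have $k_w-(c_w+p_w)=(-1)^n(c_{\tilde w}+p_{\tilde w})$.
  So $c_w+p_w$ and $c_w$ have the same distance from $0$ and the same distance from $k_w$.
  If $k_w\ne0$, they are equal or are mirror images in the line $\R k_w$. That is,
  \begin{align}
    \label{eq:two}
    p_w\in\{0,r_w\},\qquad r_w:=\frac{k_w}{\bar k_w}\,\bar c_w-c_w.
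  \end{align}

  \emph{One example suffices.}
  Let $\mathcal O\subset G^n$ be the set where $k_w\neq0$ for all $w\in\mathcal U$.
  For nonempty $E\subset\mathcal U$, let $\mathcal V_E$ be the set of $S\in\mathcal O$
  for which some Lie polynomial $p$ satisfies \eqref{eq:moduli} and $p_w=r_w\one_E(w)$ on $\mathcal U$.
  By (ii) and \eqref{eq:two}, every $S\in\mathcal O$ that admits a nonzero solution lies in some $\mathcal V_E$.

  The existence of a Lie polynomial with given coefficients on $\mathcal U$ is a linear condition on those coefficients.
  By (ii), the remaining coefficients are then linear functions of them.
  After clearing denominators, $\mathcal V_E$ is thus the common zero set in $\mathcal O$ of finitely many real polynomials.
  Suppose that we find one $S\in\mathcal O$ at which $r_w\neq0$ for all $w\in\mathcal U$
  and \eqref{eq:moduli} forces $p=0$.
  This $S$ lies in no $\mathcal V_E$, so for each $E$ one of the defining polynomials is nonzero.
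  We can then take for $q_n$ the product of these polynomials and of the $|k_w|^2$, $w\in\mathcal U$.

  \emph{The example.}
  The densities of $s_1,\dots,s_n$ are multiples of the Bernstein polynomials of degree $n-1$,
  which are linearly independent.
  So there is a real polynomial $f$ with $\E f(s_1)=1$ and $\E f(s_k)=0$ for $k\ge2$.
  Let $S$ be the signature of the curve given by
  \begin{align*}
    dZ_u=(n!)^{1/n}\big(1+i\eps f(u)\big)\,du,\qquad u\in[0,1],
  \end{align*}
  with $\eps>0$ small. Then
  \begin{align*}
    c_w=\E\prod_{k=1}^n\big(1+i\eps w_kf(s_k)\big)=1+i\eps w_1+O(\eps^2).
  \end{align*}

  Let $n$ be odd. For $w\in\mathcal U$ we get $k_w=2i\eps+O(\eps^2)$ and $r_w=-2+O(\eps)$, both nonzero.
  Suppose that $p\neq0$ satisfies \eqref{eq:moduli}.
  Then $p_w=r_w$ for some $w\in\mathcal U$.
  For every word we have $\Re p_w\le|c_w|-\Re c_w=O(\eps^2)$.
  Hence $\sum_w\Re p_w\le-2+O(\eps)$, which contradicts (iii).

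  Let $n$ be even. For every word we get $k_w=2+i\eps(w_1+w_n)+O(\eps^2)\neq0$ and
  \begin{align*}
    r_w=i\eps(w_n-w_1)+O(\eps^2),
  \end{align*}
  which is nonzero on $\mathcal U$.
  Suppose that $p\neq0$ satisfies \eqref{eq:moduli}.
  Let $M$ be the number of words with $w_1\ne w_n$ and $p_w=r_w$.
  Then $M\ge1$ by (ii), and \eqref{eq:two} gives
  \begin{align*}
    \Big|\sum_ww_1\,p_w\Big|=2\eps M+O(\eps^2),\qquad
    \Big|\sum_ww_2\,p_w\Big|\le2\eps M+O(\eps^2).
  \end{align*}
  Since $n-1\ge3$, this again contradicts (iii).
  In both cases the error terms are uniform in $p$, so a single small $\eps$ gives the required example.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCE} R.~Balan, P.~Casazza and D.~Edidin.
On signal reconstruction without phase.
\emph{Appl. Comput. Harmon. Anal.} 20 (2006).

\bibitem{Baudoin} F.~Baudoin.
\emph{An Introduction to the Geometry of Stochastic Flows}.
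Imperial College Press, 2004.

\bibitem{BGLY} H.~Boedihardjo, X.~Geng, T.~Lyons and D.~Yang.
The signature of a rough path: uniqueness.
\emph{Adv. Math.} 293 (2016).

\bibitem{BGS} H.~Boedihardjo, X.~Geng and N.~Souris.
Path developments and tail asymptotics of signature for pure rough paths.
\emph{Adv. Math.} 364 (2020).

\bibitem{BK} J.~Bourgain and G.~Kozma.
One cannot hear the winding number.
\emph{J. Eur. Math. Soc.} 9 (2007).

\bibitem{CMT} T.~Cass, R.~Messadene and W.~F.~Turner.
Signature asymptotics, empirical processes, and optimal transport.
arXiv:2107.11203.

\bibitem{Chen} K.-T.~Chen.
Integration of paths---a faithful representation of paths by non-commutative formal power series.
\emph{Trans. Amer. Math. Soc.} 89 (1958).

\bibitem{DZ} A.~Dembo and O.~Zeitouni.
\emph{Large Deviations Techniques and Applications}.
Second edition, Springer, 1998.

\bibitem{Diehl} J.~Diehl.
Rotation invariants of two dimensional curves based on iterated integrals.
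arXiv:1305.6883.

\bibitem{DPRT} J.~Diehl, R.~Prei\ss, M.~Ruddy and N.~Tapia.
The moving frame method for iterated-integrals: orthogonal invariants.
arXiv:2012.05880.

\bibitem{DR} J.~Diehl and J.~Reizenstein.
Invariants of multidimensional time series based on their iterated-integral signature.
arXiv:1801.06104.

\bibitem{Dou} W.~Dou.
Recovering the turning number of a planar closed curve via hyperbolic development.
arXiv:2612.03909.

\bibitem{Flusser} J.~Flusser.
On the independence of rotation moment invariants.
\emph{Pattern Recognition} 33 (2000).

\bibitem{FV} P.~Friz and N.~Victoir.
\emph{Multidimensional Stochastic Processes as Rough Paths}.
Cambridge University Press, 2010.

\bibitem{HL} B.~Hambly and T.~Lyons.
Uniqueness for the signature of a path of bounded variation and the reduced path group.
\emph{Ann. of Math.} 171 (2010).

\bibitem{KH} A.~Khotanzad and Y.~H.~Hong.
Invariant image recognition by Zernike moments.
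\emph{IEEE Trans. Pattern Anal. Mach. Intell.} 12 (1990).

\bibitem{LXhyp} T.~Lyons and W.~Xu.
Hyperbolic development and inversion of signature.
arXiv:1507.00286.

\bibitem{LX} T.~Lyons and W.~Xu.
Inverting the signature of a path.
arXiv:1406.7833.

\bibitem{Massart} P.~Massart.
The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
\emph{Ann. Probab.} 18 (1990).

\bibitem{Medwed} F.~Medwed.
Recovering the length of a path from its signature.
arXiv:2611.08030.

\bibitem{Reutenauer} C.~Reutenauer.
\emph{Free Lie Algebras}.
Oxford University Press, 1993.

\bibitem{ZR} C.~T.~Zahn and R.~Z.~Roskies.
Fourier descriptors for plane closed curves.
\emph{IEEE Trans. Comput.} C-21 (1972).

\end{thebibliography}

\end{document}
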